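# A Short Proof That Approximate Convex Optimization with Combinatorial Constraints Is Strongly Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friedman showed that a convex function, given by a first-order oracle, can be minimized to relative error $\nu$ over a bounded convex set in $\mathbb R^n$ with $2n$ linear optimizations, $O(n^2\log(n/\nu))$ separation and function calls, and $O(n^4\log(n/\nu))$ further operations. For polytopes with a combinatorial constraint matrix his method is strongly polynomial, with linear dependence on $\log(1/\nu)$. We give a short self-contained proof of these bounds. It consists of Gaussian elimination, one quadratic inequality, and two estimates of a single determinant. It needs no volumes, no square roots and no analysis of accumulated round-off. The feasible set may have any dimension.

KEYWORDS: Strongly Polynomial Algorithms, Convex Programming, Gaussian Elimination, Space Dilation.

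## 1 Introduction

Let $G\subset\mathbb R^n$ be a nonempty bounded convex set. Suppose that linear optimization over $G$ takes $T$ operations and that separation takes $T_s$. Friedman [6] proved that a convex function, given by an oracle for values and subgradients, can then be minimized over $G$ to relative error $\nu$ in

$$2nT+O\big(n^2(n^2+T_s)\log(n/\nu)\big)$$

operations. The numbers involved have polynomial size, provided that the oracles run in polynomial time and the linear optima have size bounded independently of the objective. With Tardos' algorithm [13], this gives a strongly polynomial method for combinatorial constraints. Our purpose is to prove the same theorem more simply.

The established proof has four parts:

1. Find the affine hull of $G$ and enclose $G$ in a parallelepiped of comparable volume, as in [6] and Betke and Henk [2].
2. Compute a small ellipsoid around a half-ellipsoid [3, 10].
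3. Compare volumes.
4. Round the ellipsoids, and show that the errors stay harmless as the ellipsoids degenerate. This part is sketched in [6] and carried out in [7, §3.2].

Two changes remove most of this work. First, we follow at most $n$ chords of $G$ in place of a volume. These chords are the pivots of a Gaussian elimination, so their coordinate matrix is triangular and its determinant can be read off. Directions in which $G$ is flat simply produce no pivot. Second, we replace the optimal ellipsoid update by a short rational step, defined directly by an $O(\log n)$-bit vector close to the cut direction. One three-line inequality then does the work of parts 2 and 4. The price is a larger constant in the number of iterations.

Several of the ingredients have precedents. Optimizing in $n$ pairs of opposite directions is the idea of [2, 6], and it also underlies barycentric spanners [1]. Rank-one space dilation is due to Shor [12]. The tolerance of inexact cuts and the shrinking of $G$ toward a minimizer go back to Nemirovsky and Yudin [10]. Rodomanov and Nesterov [11] study a general family of subgradient steps combined with dilations. Dadush, Végh and Zambelli [4, §6.3] analyze the ellipsoid method through quadratic forms and determinants.

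The closest treatment of precision is that of Li, Tang and Fang [9, Lemma 16]. For linear programs with small integer data, they store a factor of the ellipsoid exactly and use short grid approximations of the normalized cut and the step coefficients. We use the same device for the cut, but our step has no irrational coefficients to approximate. Our contribution is the resulting proof, not the bounds or these individual ideas.

## 2 Oracles

Throughout, $G\subset\mathbb R^n$ is nonempty, bounded and convex, and $f:G\to\mathbb R$ is bounded and convex. We are given three subroutines.

- **Linear optimization.** For any $c$, it returns a point $Q(c)\in G$ maximizing $c^tx$, in $T$ operations.
- **Separation.** For any $z$, it either confirms that $z\in G$ or returns $g$ with $g^t(x-z)<0$ for all $x\in G$, in $T_s$ operations.
- **Evaluation.** For $z\in G$, it returns $f(z)$ and a vector $g$ with $f(x)\ge f(z)+g^t(x-z)$ for all $x\in G$. As in [6], this is charged $O(n)$ operations.

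An operation is an addition, subtraction, multiplication, division or comparison. We write $|\cdot|$ for the Euclidean norm. A *chord* is a difference of two points of $G$.

## 3 Relative Accuracy

Let $f_{\min}$ and $f_{\max}$ be the infimum and supremum of $f$ on $G$. Following [6, 10], a point $x\in G$ is *$\nu$-accurate* if

$$f(x)-f_{\min}\le\nu\,(f_{\max}-f_{\min}).$$

We take $0<\nu\le 1/2$. The algorithm does not need to know $f_{\min}$ or $f_{\max}$.

## 4 Strong Polynomiality and Linear Programming

We call an approximation algorithm *strongly polynomial* if two conditions hold. Its number of operations is polynomial in the dimensions of the problem and $\log(1/\nu)$. On rational input, all its numbers have size (encoding length) polynomial in the input size and $\log(1/\nu)$.

The second condition needs an assumption on the oracles.

**(R)** On rational queries the oracles return rational answers, in bit time polynomial in the sizes of the query and the instance. The points $Q(c)$ have size at most $L$, where $L$ is polynomial in the instance size and independent of $c$.

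The requirement on $Q(c)$ is also made in [6]. It holds for a rational polytope whenever $Q$ returns vertices.

A rational $m\times n$ matrix $A$ is *combinatorial* if its size is polynomially bounded in $m$ and $n$. Tardos [13] proved that $\max\{c^tx\mid Ax\le b\}$ can be solved in a number of operations polynomial in the size of $A$ alone, with all numbers of size polynomial in that of $(A,b,c)$. Over a polytope, an optimal point can be moved to an optimal vertex in strongly polynomial time by Gaussian elimination. We write $T(n,m,\Delta)$ for the cost of finding such a vertex, where $\Delta$ bounds the subdeterminants of $A$. As in [6], Tardos' algorithm serves only to supply $Q$.

## 5 The Algorithm

The algorithm keeps a point $z$ and an $n\times k$ matrix $B$. They give each $x\in G$ coordinates $u\in\mathbb R^k$ with $x=z+Bu$. There are two steps.

I. Find coordinates in which $G$ lies in the unit ball and $k$ of its chords have determinant $n^{-k}$.

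II. Repeatedly change coordinates so that this determinant grows, while every point better than the best one found stays in the unit ball.

If the output were not $\nu$-accurate, a copy of $G$ scaled by $\nu$ would stay in the ball, and the determinant could not exceed $(2/\nu)^k$.

### 5.1 Choosing Coordinates

Imagine a matrix whose columns are all the chords of $G$. We eliminate its rows in order, always pivoting on the largest entry of the row. Two calls to $Q$ find that entry. The matrix $P$ records the row operations.

**Step I:**

1. Set $P=I$ and $k=0$.
2. For $i=1$ to $n$:

   (a) Let $c^t$ be row $i$ of $P$. Put $d=Q(c)-Q(-c)$ and $w=c^td$.

   (b) If $w>0$, increase $k$ by one, put $d_k=d$, $v_k=Pd$ and $\ell_k=c/w$, and replace $P$ by $P-v_k\ell_k^t$.
3. Let $z$ be any point returned by $Q$, and let $B=n\,[v_1,\dots,v_k]$.

This takes $2n$ calls to $Q$ and $O(n^3)$ other operations.

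**Theorem 1** *Every chord $y$ satisfies*

$$y=\sum_{j=1}^k(\ell_j^ty)\,v_j\qquad\text{and}\qquad|\ell_j^ty|\le1\quad(1\le j\le k).$$

*The $k\times k$ matrix $(\ell_i^td_j)$ is upper triangular with unit diagonal.*

Proof: In each pass, $w$ is the maximum of $|c^ty|$ over all chords $y$. Hence $|\ell_k^ty|\le1$ and $\ell_k^td_k=1$.

The update makes $Pd_k=0$. Every later update subtracts multiples of a row of $P$ from the rows of $P$, so $Pd_k$ stays zero. Each later $\ell_j^t$ is a multiple of such a row, so $\ell_j^td_k=0$ for $j>k$.

After pass $i$, the first $i$ entries of $Py$ vanish for every chord $y$. We check this by induction on $i$. If $w=0$, entry $i$ is $c^ty=0$ already. If $w>0$, we subtract $(c^ty/w)\,v_k$ from $Py$. The vector $v_k=Pd$ has its first $i-1$ entries zero, because $d$ is a chord, and its entry $i$ is $w$. So the subtraction clears entry $i$ and preserves the earlier zeros.

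At the end, therefore, $Py=0$. Since $P=I-\sum_jv_j\ell_j^t$, the expansion of $y$ follows. □

### 5.2 Cutting

Fix

$$\eta=\frac1{24n},\qquad\gamma=1+2\eta^2 .$$

A cut will tell us that the points of interest satisfy $h^tu\ge0$ for some $h$. We take a vector $p$ near $h$, push every point away from the hyperplane $p^tu=1$, and shrink by the factor $\gamma$. The determinant gains an amount of first order in $\eta$, while the shrinking costs only second order.

**Theorem 2** *Let $k\le n$, and let $h,p\in\mathbb R^k$ satisfy $|h|\ge1/2$, $|p|\le1$ and $|p-h|\le\eta$. Define*

$$\varphi(u)=\frac{u-\eta\,(1-p^tu)\,p}{\gamma},\qquad\lambda=\frac{\eta}{1+\eta|p|^2}.$$

(a) *If $|u|\le1$ and $h^tu\ge0$, then $|\varphi(u)|\le1$.*

(b) *The linear part of $\varphi$ has determinant at least $e^{1/(288n)}$.*

(c) *For every $u$ we have $u=\lambda p+\gamma(I-\lambda pp^t)\varphi(u)$.*

Proof: (a) Put $s=1-p^tu$. Since $-\eta\le p^tu\le1$, we have $0\le s\le1+\eta\le 25/24$. Therefore

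$$\begin{aligned}
\gamma^2|\varphi(u)|^2&=|u|^2+2\eta s(s-1)+\eta^2s^2|p|^2\\
&\le1+\eta^2(2s+s^2)\\
&\le1+4\eta^2\le\gamma^2 .
\end{aligned}$$

(b) The linear part is $(I+\eta pp^t)/\gamma$, with determinant $(1+\eta|p|^2)/\gamma^k$. We have $|p|\ge11/24$, so $|p|^2>1/5$. The logarithm of the determinant is thus at least

$$\ln(1+\eta/5)-2n\eta^2\ \ge\ \frac\eta6-\frac\eta{12}\ =\ \frac1{288n}.$$

(c) Multiply $\gamma\varphi(u)=(I+\eta pp^t)u-\eta p$ by $(I+\eta pp^t)^{-1}=I-\lambda pp^t$, which sends $\eta p$ to $\lambda p$. □

Part (c) tells us how to update $z$ and $B$.

**Step II:**

1. Let $q$ be the least integer with $2^q\ge2n/\nu$, and let $N=288n^2q$.
2. Repeat $N$ times:

   (a) If $z\notin G$, let $g$ come from the separation oracle. Otherwise let $g$ come from the evaluation oracle, and record $z$ and $f(z)$.

   (b) Put $h=-B^tg$. If $h=0$, go to 3.

   (c) Divide $h$ by its largest absolute entry, and then halve it until $|h|^2\le1$. Obtain $p$ by rounding each entry of $h$ toward zero to a multiple of $\eta/n$.

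   (d) With $\lambda$ as in Theorem 2, replace $z$ by $z+\lambda Bp$ and then $B$ by $\gamma\big(B-\lambda(Bp)p^t\big)$.
3. Output a recorded point $x_{out}$ of least value.

The first $z$ lies in $G$, so some point is recorded. After 2(c) we have $|h|\ge1/2$, $|p|\le1$ and $|p-h|\le\eta$, so Theorem 2 applies.

**Theorem 3** *The point $x_{out}$ is $\nu$-accurate.*

Proof: We follow an affine map $u:\mathbb R^n\to\mathbb R^k$. Initially $u(x)_j=\ell_j^t(x-z)/n$, and each update replaces $u$ by $\varphi\circ u$. Let $M$ be the linear part of $u$, and put

$$\delta=\det[Md_1,\dots,Md_k].$$

By Theorem 1, at the start $\delta=n^{-k}$, and every $x\in G$ satisfies $|u(x)|\le1$ and $x=z+Bu(x)$. Theorem 2(c) shows that the last identity persists.

Let $K=\{x\in G\mid f(x)<f(x_{out})\}$. Every $x\in K$ satisfies $g^t(x-z)<0$ in every iteration. For $z\notin G$ this is separation. For $z\in G$ it follows from

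$$g^t(x-z)\le f(x)-f(z)\le f(x)-f(x_{out})<0 .$$

Since $x-z=Bu(x)$, we get $h^tu(x)>0$. By Theorem 2(a), $|u(x)|\le1$ throughout. Moreover, if $K$ is nonempty then $h$ is never zero, so all $N$ updates take place.

Suppose that $x_{out}$ is not $\nu$-accurate. Choose $x^*\in G$ with $(1-\nu)f(x^*)+\nu f_{\max}<f(x_{out})$. By convexity,

$$(1-\nu)x^*+\nu G\subseteq K .$$

Each $\nu d_j$ is then a difference of two points of $K$, so $|Md_j|\le2/\nu$. After the last update, Theorem 2(b) and Hadamard's inequality give

$$n^{-k}e^{nq}\le\delta\le(2/\nu)^k .$$

Hence $e^{nq}\le(2n/\nu)^k\le2^{nq}$, a contradiction. □

It remains to count operations and bits.

**Theorem 4 (Main theorem)** *Given the oracles of Section 2, Steps I and II find a $\nu$-accurate point in*

$$2nT+O\big(n^2(n^2+T_s)\log(n/\nu)\big)$$

*operations. Under (R), all numbers have size polynomial in the input size and $\log(1/\nu)$.*

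*In particular, let $G=\{x\mid Ax\le b\}$ be nonempty and bounded, with $A$ combinatorial and $b$ rational, and let the evaluation oracle satisfy (R). Then the algorithm is strongly polynomial, and its operation count is*

$$O\big(nT(n,m,\Delta)+n^3(n+m)\log(n/\nu)\big),$$

*independently of $b$ and $f$.*

Proof: *Operations.* In 2(c) there are $O(\log 2n)$ halvings, and binary search rounds each entry in $O(\log 2n)$ operations. An iteration therefore costs $T_s+O(n^2)$. There are at most $N=O(n^2\log(n/\nu))$ iterations. Adding Step I gives the first bound.

*Sizes in Step I.* At any stage let $D=[d_1,\dots,d_k]$, and let $J$ be the set of the $k$ passes that have produced a pivot. A subscript $J$ selects rows. The update in pass $i$ turns row $i$ of $P$ into zero and leaves zero rows unchanged, so $P_J=0$. The columns of $I-P$ lie in the span of the $d_j$, by induction from $v_k=d_k-(I-P)d_k$.

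Write $I-P=DX$. Then $I_J=D_JX$, so the square matrix $D_J$ is invertible and

$$P=I-DD_J^{-1}I_J .$$

By Cramer's rule, $P$ has size polynomial in $n$ and $L$. The same then holds for $c$, $w$, $v_j$, $\ell_j$ and the initial $B$ and $z$.

*Sizes in Step II.* An update multiplies $[B,\ z]$ on the right by

$$\begin{pmatrix}\gamma(I-\lambda pp^t)&\lambda p\\0&1\end{pmatrix}.$$

The vector $24n^2p$ is integral and $|p|\le1$. So this matrix is an integer matrix divided by one positive integer, with all these integers bounded in absolute value by $(2n)^{O(1)}$. A product of at most $N$ such matrices has entries of $O(N\log2n)$ bits.

Thus $B$ and $z$ always have size polynomial in $n$, $L$ and $\log(1/\nu)$, whatever the separation and evaluation oracles answer. By (R), those answers have polynomial size, and hence so do the other numbers computed within an iteration.

*Combinatorial constraints.* Use Tardos' algorithm for $Q$. A violated row of $Ax\le b$ separates, so $T_s=O(nm)$. □

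## 6 Multi-Resource Allocation with Externalities

The application in [6] follows as well. In its standard form, $y_i^j$ is the share of resource $j\in\{1,\dots,r\}$ given to consumer $i\in\{1,\dots,n\}$, and $y_0^j$ carries the externality. One maximizes a concave function of all the $y_i^j$, given by an evaluation oracle, subject to

$$y_i^j\ge l_i^j,\qquad\sum_{i=0}^ny_i^j\le1,\qquad\sum_{i\in S}y_i^j\le\beta_j(S)\quad(S\in H).$$

The family $H$ is laminar, meaning that any two members are nested or disjoint. This covers partitions, chains and trees, and it implies $|H|=O(n)$.

After translation by $l$, the feasible set, if nonempty, is a polymatroid [8]. The greedy algorithm [5] therefore finds an optimal vertex for any linear objective. It takes the variables with positive coefficients in decreasing order of coefficient and raises each as far as the constraints allow. This costs $O((rn)^2)$ operations, as does checking all the constraints. Theorem 4, in dimension $r(n+1)$, yields a $\nu$-accurate allocation in

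$$O\big((rn)^4\log(rn/\nu)\big)$$

operations.

## 7 Conclusions

Friedman's reduction from convex to linear optimization can be proved by following one determinant. Elimination fixes its initial value, each cut increases it, and it stays bounded as long as the output is inaccurate. The state of the algorithm is never rounded, and each cut lengthens its entries by only $O(\log n)$ bits.

The constraint matrix enters only through the oracles. The strongly polynomial algorithms for general linear programming announced in 2026 (see [9]) would therefore extend the strong polynomiality in Theorem 4 to all rational polytopes. Nothing proved here depends on them.
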